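\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{exam}{Example}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\stack}{\mathtt{stack}}
\newcommand{\start}{\mathtt{start}}
\newcommand{\fin}{\mathtt{end}}

\title{From Probabilistic Grammars to\\ Logical Hidden Markov Models in One Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kersting, De Raedt, and Raiko showed that logical hidden Markov models can
reproduce the distribution of any consistent probabilistic context-free
grammar. Their proof rests on a probabilistic Greibach normal form theorem.

We give a short, self-contained proof that works on the grammar as given. One
cut through a derivation tree handles left recursion, unit productions and
empty productions together. Dividing by total masses then gives the transition
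probabilities.
\end{abstract}

\section{Introduction}

Logical hidden Markov models (LOHMMs) are hidden Markov models whose states
and outputs are logical atoms. The main theorem about their expressive power
says that they can simulate every consistent probabilistic context-free
grammar (PCFG) exactly (Kersting, De Raedt, \& Raiko, 2006, Theorem~2).

An atom can hold a stack, so memory is no obstacle to such a simulation. The
difficulty is that a LOHMM must emit a symbol at every step. A grammar such as
$S\to SS\mid a\mid\eps$ may rewrite for arbitrarily long before its first
terminal appears. Kersting et al.\ deal with this by citing Theorem~6 of Abney,
McAllester, and Pereira (1999), which supplies a PCFG in Greibach normal form.
Written out, that route removes empty productions, removes unit productions,
passes to Chomsky normal form, removes left recursion, and renormalizes. Each
stage must be shown to preserve the distribution.

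Our proof needs none of the intermediate grammars. The idea is to consider
derivation trees whose frontier begins with a prescribed symbol, and to
\emph{cut each tree where the paths to its first two frontier symbols
separate}. All silent rewriting then goes into scalar weights, whose values we
never need to know. The proof consists of this one bijection, a division by
total mass, and an induction on word length.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:quot} introduces
the objects that will serve as stack symbols. Section~\ref{sec:expr} states the
theorem and works through an example. Section~\ref{sec:related} credits the
ideas we use and compares the proof with earlier ones. The complete proof is in
Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

A \emph{LOHMM} $M=(\Sigma,\mu,\Delta,\Upsilon)$ has a logical alphabet
$\Sigma$, a selection distribution $\mu$, a set $\Delta$ of abstract
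transitions $p:\mathtt H\xleftarrow{\mathtt O}\mathtt B$, and a set $\Upsilon$
of initial clauses $p:\mathtt H\leftarrow\start$. Here $\mathtt H$, $\mathtt O$
and $\mathtt B$ are atoms. The bodies $\mathtt B$ must be closed under greatest
lower bounds of unifiable pairs. The probabilities must sum to one for each
body, and also over $\Upsilon$.

In a ground state, $M$ finds the most specific matching body and draws one of
its transitions. It applies the matching substitution, grounds any remaining
variables using $\mu$, emits $\mathtt O$, and moves to $\mathtt H$. As in
Appendix~C of Kersting et al., a special output $\fin$ closes a word. Thus
$P_M(w)$ is the probability that the output begins with
$w\,\fin$.\footnote{This involves finite runs only. The law of infinite runs
(Theorem~1 of Kersting et al.) is given by the textbook construction, provided
every reachable state matches a body. Split $[0,1)$ into half-open intervals
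according to the probabilities of the first step, split each interval according
to the next step, and so on. A uniform point then determines a run. The law is
unique because the cylinder sets form a generating $\pi$-system.}
We use Prolog notation for lists.

A \emph{PCFG} $G$ has finite disjoint sets $T$ of terminals and $N$ of
nonterminals, and a start symbol $S\in N$. Put $V=T\cup N$. There are finitely
many productions $p:A\to\alpha$ with $A\in N$ and $\alpha\in V^*$, and their
probabilities sum to one for each $A$. Any right-hand side is allowed,
including the empty word $\eps$.

A \emph{tree} is a finite ordered tree with labels in $V$, in which each node is
either \emph{open} or \emph{expanded}. An open node has no children. An expanded
node carries a production $p:A\to\alpha$, has label $A$, and has children whose
labels spell $\alpha$. In particular, a node expanded by $A\to\eps$ is childless
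but not open. The \emph{frontier} of a tree is the word of labels of its open
nodes, read from left to right. Its \emph{weight} is the product of the $p$'s at
its expanded nodes. A \emph{forest} is a finite sequence of trees, with
frontiers concatenated and weights multiplied. For $\alpha,\beta\in V^*$, let
\[
W(\alpha,\beta)\in[0,\infty]
\]
be the total weight of the forests whose roots spell $\alpha$ and whose frontier
is $\beta$. The probability of $w\in T^*$ is $P_G(w)=W(S,w)$, and $G$ is
\emph{consistent} if $\sum_w P_G(w)=1$.

A \emph{series} is a function $g:T^*\to[0,\infty]$. Series are added pointwise
and multiplied by $(gh)(w)=\sum_{uv=w}g(u)h(v)$, with $0\cdot\infty=0$. We
identify a word with its indicator function, so $\eps$ is the unit. The
\emph{mass} of $g$ is $|g|=\sum_w g(w)$. Nonnegative sums can be rearranged
freely, so
\[
|g+h|=|g|+|h|\qquad\text{and}\qquad |gh|=|g|\,|h|.
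\]
For $a\in T$, the \emph{derivative} $\partial_a g$ is the series
$v\mapsto g(av)$. Sorting words by their first letter gives
\[
g=g(\eps)\,\eps+g^+,\qquad\text{where}\quad g^+=\sum_{a\in T}a\,\partial_a g.
\]

\section{Quotients of a Grammar}\label{sec:quot}

A stack symbol should describe what is left to generate from $X$ once an initial
symbol $y$ has been accounted for.

\begin{defn}\label{def:quot}
For $X\in V$ and $y\in V\cup\{\eps\}$, the \emph{quotient} $X/y$ is the series
\[
(X/y)(v)=W(X,yv),\qquad v\in T^*.
\]
For each quotient $g$ with $|g|<\infty$ and $g^+\neq0$, put
$\widehat g=g^+/|g^+|$. Let $F$ be the set of all these series $\widehat g$.
\end{defn}

Thus $P_G=S/\eps$, and $F$ is a \emph{finite} set of probability distributions
on \emph{nonempty} words.

\begin{exam}\label{ex:run}
Take the consistent grammar
\[
\tfrac12:S\to SS,\qquad \tfrac18:S\to a,\qquad \tfrac38:S\to\eps .
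\]
The number $e=P_G(\eps)\le1$ satisfies $e=\frac12e^2+\frac38$, so $e=\frac12$.
Let $r=S/S$. In a tree with frontier $S$, each step towards the open node goes
left or right past an erased sibling. Hence
$r(\eps)=\sum_{n\ge0}(2\cdot\frac12\cdot e)^n=2$. The first $a$ of a frontier
comes from $S\to a$, so $S/a=r/8$. Since $|S/a|=1-e$, we get $|r|=4$. Writing
$f=\widehat{P_G}$ and $h=\widehat r$, we have
\[
P_G=\tfrac12\eps+\tfrac12f\qquad\text{and}\qquad r=2\eps+2h .
\]
\end{exam}

A quotient can be infinite even when $G$ is consistent. The productions
$\frac12:E\to EE$ and $\frac12:E\to\eps$, for instance, give $W(E,E)=\infty$.
The proof will show that such quotients are never needed.

\section{The Expressivity Theorem}\label{sec:expr}

\begin{thm}[Kersting et al., 2006, Theorem 2]\label{thm:main}
Every consistent PCFG $G$ admits a LOHMM $M$ with $P_M(w)=P_G(w)$ for all
$w\in T^*$. Moreover, $M$ can be chosen with finitely many clauses, and with
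every variable of a clause occurring in its body.
\end{thm}

The second sentence ensures that $P_G$ is not simply stored in $\mu$ or in an
infinite list of clauses. The proof shows that each member of $F$ is a finite
mixture of distributions of the form ``emit one terminal, then sample in turn
from a list of members of $F$''. These mixtures are the transitions of $M$.

\begin{exam}
In Example~\ref{ex:run}, the cutting identity \eqref{eq:cut} of the appendix
has one nonzero term:
$\partial_a r=\frac12\,W(S,S)\,(S/a)(S/S)=r^2/8$. Also $\partial_aP_G=r/8$.
Substituting $r=2\eps+2h$ gives
\[
f=\tfrac12\,a+\tfrac12\,ah\qquad\text{and}\qquad
h=\tfrac14\,a+\tfrac12\,ah+\tfrac14\,ahh .
\]
The LOHMM starts with the stack $[\,]$ or $[f]$, each with probability
$\frac12$. While the stack is nonempty, it emits $a$ and replaces the top symbol
according to these two equations. It generates $\eps$, $a$, $aa$, $aaa$ with
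probabilities $\frac12$, $\frac14$, $\frac1{16}$, $\frac1{32}$, as does $G$.
\end{exam}

The proof covers the case $P_G(\eps)>0$, which a grammar whose productions all
begin with a terminal cannot express. It also uses consistency only to make the
initial probabilities sum to one. If $|P_G|<1$, give the missing initial
probability to a new state that loops forever without emitting $\fin$. The
theorem therefore holds for inconsistent PCFGs too, and indeed for arbitrary
nonnegative production weights with $|P_G|\le1$.

\section{Related Work}\label{sec:related}

The proof draws on two lines of work: normal forms for grammars, and the
calculus of weighted languages.

In the first line, the closest proof is that of Abney et al.\ (1999). It starts
from Chomsky normal form and combines a left-corner construction with
renormalization. Our quotients are a version of the slashed nonterminals of the
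left-corner transformation (Rosenkrantz \& Lewis, 1970). Opedal et al.\ (2023)
interpret these nonterminals as sums over weighted trees with the left corner
removed. Bostan et al.\ (2025, Appendix~C.2) eliminate left recursion by
decomposing such trees. Other routes to the normal form of Greibach (1965)
include those of Rosenkrantz (1967), Ehrenfeucht and Rozenberg (1984), Blum and
Koch (1999), and, with weights, Goodman (1998).

On the way to Greibach normal form, these approaches either exclude empty and
unit productions or treat them in separate stages. Our simplification is to
locate the cut by the first two \emph{open} nodes of the tree. These nodes are
unaffected by erased subtrees and unit chains, so one identity holds for every
grammar. Since it is an identity between series defined by $G$ itself, no
equivalence of grammars has to be proved. The resulting equations
\eqref{eq:mix} amount to a probabilistic Greibach normal form, so the result
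that the original proof cites is proved here along the way.

In the second line, derivatives go back to Brzozowski (1964). Winter, Bonsangue,
and Rutten (2015) describe context-free series by finite systems in which
derivatives are polynomials. Summing silent derivations into scalar weights is
familiar from probabilistic parsing (Stolcke, 1995). Division by total mass is
the renormalization of Abney et al.\ (1999) and Chi (1999). The encoding of a
stack by abstract transitions, in the last step of our proof, is that of
Kersting et al.\ (2006).

\section{Conclusions}

That LOHMMs simulate PCFGs follows from one decomposition of derivation trees.
No normal form theorem, matrix inversion, fixed-point theorem or convergence
estimate is required. The gain is in the proof, and we make no claim of
efficiency: the transition probabilities are defined by infinite sums, and long
productions can give rise to many transitions.

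\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Step 1: Cutting a tree.}
Let $X,Y\in V$ and $a\in T$. We claim that
\begin{align}
\partial_a(X/\eps)&=X/a,\label{eq:triv}\\
\partial_a(X/Y)&=\sum_{p:A\to\alpha BZ_1\cdots Z_n}
 p\;W(\alpha,Y)\;(B/a)\,(Z_1/\eps)\cdots(Z_n/\eps)\,(X/A).\label{eq:cut}
\end{align}
The sum is finite. It runs over all productions and all choices of one position
in the right-hand side; $B$ is the symbol at that position, $\alpha\in V^*$
precedes it, and the symbols $Z_1,\dots,Z_n$ ($n\ge0$) follow it.

Equation \eqref{eq:triv} holds by definition. For \eqref{eq:cut}, take a tree
with root $X$ and frontier $Yav$, where $v\in T^*$. Let $u$ be the lowest common
ancestor of its first two open nodes. Write the production at $u$ as
$p:A\to\alpha BZ_1\cdots Z_n$, where $B$ is the child whose subtree contains the
second open node. The first open node lies in the subtree of an earlier child.
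Cutting at $u$ therefore leaves this production and the following pieces:
\begin{center}
\begin{tabular}{lll}
piece & roots & frontier\\ \hline
the subtrees of the children before $B$ & $\alpha$ & $Y$\\
the subtree of $B$ & $B$ & $av_0$\\
the subtree of $Z_i$, for $1\le i\le n$ & $Z_i$ & $v_i$\\
the rest of the tree, with $u$ made open & $X$ & $Av_{n+1}$
\end{tabular}
\end{center}
Here $v=v_0v_1\cdots v_{n+1}$.

Conversely, take a production with a chosen position, and any pieces as in the
table. Expand the first open node of the last piece by the production, and
attach the other pieces below it. The result has frontier $Yav$. Its first two
open nodes have their lowest common ancestor at the node just expanded, and the
second lies in the subtree of the chosen child. So cutting and gluing are
mutually inverse. The weight of the tree is $p$ times the product of the weights
of the pieces. Summing over all trees gives \eqref{eq:cut} at $v$.

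\paragraph{Step 2: Dividing by the mass.}
For a list $\sigma=[f_1,\dots,f_k]$ of members of $F$, put
$\pi(\sigma)=f_1\cdots f_k$, with $\pi([\,])=\eps$. Let $C$ be the set of finite
linear combinations of the series $\pi(\sigma)$ with coefficients in
$[0,\infty)$. This set is closed under sums and products.

Let $g$ be any quotient of finite mass. Then $g\in C$, because
$g=g(\eps)\,\eps+|g^+|\,\widehat g$, with the last term omitted if $g^+=0$. We
claim that also $\partial_a g\in C$. Expand $\partial_a g$ by \eqref{eq:triv} or
\eqref{eq:cut}, and discard the zero summands. Each remaining summand has
positive mass at most $|g|<\infty$. Since mass is multiplicative, its scalar
coefficient is finite and each of its quotient factors has finite mass. These
factors thus lie in $C$, and hence so does $\partial_a g$.

Every $f\in F$ has the form $|g^+|^{-1}\sum_a a\,\partial_a g$ for such a $g$.
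We can therefore fix a finite expansion
\begin{equation}\label{eq:mix}
f=\sum_j c_j\,a_j\,\pi(\sigma_j),
\end{equation}
where $c_j>0$, $a_j\in T$, and $\sigma_j$ is a list over $F$. Collecting like
terms makes the pairs $(a_j,\sigma_j)$ distinct. The series $f$, $a_j$ and
$\pi(\sigma_j)$ all have mass one, so $\sum_jc_j=1$.

\paragraph{Step 3: Running the stack.}
Use the members of $F$ as constants and the terminals as atoms of arity zero.
Let $\mathtt R$ be a variable, and let $[\sigma\,|\,\mathtt R]$ denote the list
$\sigma$ followed by the tail $\mathtt R$; for empty $\sigma$ this is
$\mathtt R$. For each $f\in F$ and each term of \eqref{eq:mix}, put into
$\Delta$ the transition
\[
c_j:\ \stack([\sigma_j\,|\,\mathtt R])\xleftarrow{\ a_j\ }
\stack([f\,|\,\mathtt R]).
\]
Add $1:\fin\xleftarrow{\fin}\stack([\,])$ and $1:\fin\xleftarrow{\fin}\fin$.
Let $\Upsilon$ consist of
\[
P_G(\eps):\ \stack([\,])\leftarrow\start
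\qquad\text{and}\qquad
|P_G^+|:\ \stack([\widehat{P_G}])\leftarrow\start,
\]
omitting a clause of probability zero. Distinct bodies do not unify. The
probabilities sum to one for each body by Step~2, and over $\Upsilon$ by
consistency. So this is a LOHMM with finitely many clauses. Every variable of a
clause occurs in its body, so $\mu$ is applied only to ground atoms and may be
chosen arbitrarily.

Let $Q_\sigma(w)$ be the probability that the output from state
$\stack(\sigma)$ begins with $w\,\fin$. We show that $Q_\sigma(w)=\pi(\sigma)(w)$
for all lists $\sigma$, by induction on the length of $w$. If $\sigma$ is empty,
both series are $\eps$. Otherwise write $\sigma=f\tau$, with juxtaposition
denoting concatenation of lists. Both series vanish at the empty word. For
$w=av$, the induction hypothesis and \eqref{eq:mix} give
\[
Q_{f\tau}(av)=\sum_{j:\,a_j=a}c_j\,Q_{\sigma_j\tau}(v)
=\sum_{j:\,a_j=a}c_j\,\bigl(\pi(\sigma_j)\pi(\tau)\bigr)(v)
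=\bigl(f\,\pi(\tau)\bigr)(av),
\]
which completes the induction. Averaging over $\Upsilon$ yields
$P_M=P_G(\eps)\,\eps+P_G^+=P_G$.\hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}\small

\item Abney, S., McAllester, D., \& Pereira, F. (1999). Relating probabilistic
grammars and automata. In \emph{Proceedings of ACL-1999}, pp.~542--549.

\item Blum, N., \& Koch, R. (1999). Greibach normal form transformation
revisited. \emph{Information and Computation}, 150(1), 112--118.

\item Bostan, A., Carayol, A., Koechlin, F., \& Nicaud, C. (2025).
Weakly-unambiguous Parikh automata and their link to holonomic series.
arXiv:2512.09823. Conference version in \emph{ICALP 2020}.

\item Brzozowski, J. (1964). Derivatives of regular expressions.
\emph{Journal of the ACM}, 11(4), 481--494.

\item Chi, Z. (1999). Statistical properties of probabilistic context-free
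grammars. \emph{Computational Linguistics}, 25(1), 131--160.

\item Ehrenfeucht, A., \& Rozenberg, G. (1984). An easy proof of Greibach normal
form. \emph{Information and Control}, 63(3), 190--199.

\item Goodman, J. (1998). \emph{Parsing Inside-Out}. Ph.D. thesis, Harvard
University. arXiv:cmp-lg/9805007.

\item Greibach, S. (1965). A new normal-form theorem for context-free phrase
structure grammars. \emph{Journal of the ACM}, 12(1), 42--52.

\item Kersting, K., De Raedt, L., \& Raiko, T. (2006). Logical hidden Markov
models. \emph{Journal of Artificial Intelligence Research}, 25, 425--456.
arXiv:1109.2148.

\item Opedal, A., Tsipidi, E., Pimentel, T., Cotterell, R., \& Vieira, T.
(2023). An exploration of left-corner transformations. In \emph{Proceedings of
EMNLP-2023}. arXiv:2311.16258.

\item Rosenkrantz, D. (1967). Matrix equations and normal forms for context-free
grammars. \emph{Journal of the ACM}, 14(3), 501--507.

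\item Rosenkrantz, D., \& Lewis, P. (1970). Deterministic left corner parsing.
In \emph{11th Annual Symposium on Switching and Automata Theory}, pp.~139--152.

\item Stolcke, A. (1995). An efficient probabilistic context-free parsing
algorithm that computes prefix probabilities. \emph{Computational Linguistics},
21(2), 165--201.

\item Winter, J., Bonsangue, M., \& Rutten, J. (2015). Context-free coalgebras.
\emph{Journal of Computer and System Sciences}, 81(5), 911--939.

\end{list}

\end{document}
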